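# Single-Trajectory Chi-Square Robust Q-Learning Without Dual or Scale Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free guarantees for divergence-based robust reinforcement learning with function approximation rest on two kinds of assumption. The Q-class must be nearly closed under the robust Bellman operator, and further classes must represent the optimizers of the dual problem. We show that, for $\chi^2$ uncertainty and clipped linear Q-functions with an intercept, the second kind is unnecessary. Under closure alone, a polynomial-time algorithm learns the optimal robust Q-function to accuracy $\epsilon$ from $\widetilde O(\epsilon^{-2})$ transitions of one trajectory, for every $\gamma\in(0,1)$. The exponent is optimal. The previous guarantee in this setting was $\widetilde O(\epsilon^{-6})$ and required both a dual class and a scale class. The same statistical rate holds for any finite Q-class that contains the backups of its truncated members. The method learns the robust backups of all truncations of the value function together, and its analysis rests on a dissipation inequality along the truncation level.

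## I. Introduction

A distributionally robust policy is optimized against the worst transition kernel near a nominal one. We consider a learner who sees one trajectory of the nominal process, cannot resample successors, and must generalize across states.

In ordinary reinforcement learning, one successor gives an unbiased sample of the Bellman backup. Regression therefore works whenever the Q-class is closed under backups. The $\chi^2$-robust backup is different. It is not the minimizer of any expected one-sample loss, because expectiles are the only law-invariant coherent functionals with that property [7].

The usual remedy is to pass to the dual problem and fit its optimizer as a second function of the state–action pair [1], [4]–[6]. This requires *dual realizability*: the designer must supply a class that approximates the optimizer for every target the algorithm may meet. Mandal, Murthy, and Srikant [1] carried out this program for $\chi^2$ uncertainty and one trajectory. They use a dual class and a scale class in addition to the Q-class, and obtain sample complexity $\widetilde O(\epsilon^{-6})$. If either auxiliary class is misspecified, their bound does not tend to zero, even when the Q-class is exactly closed.

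We show that the Q-class already carries the missing information. The class in [1] consists of *clipped* linear functions. Rescaling such a function moves the clip to any desired level. Closure therefore covers the backup of $\min\{V,\tau\}$ for every $\tau$. We call this curve in $\tau$ the *truncation profile*. A scalar differential equation links the profile to the dual optimizer.

The profile is still a nonlinear function of the successor law, and the differential equation can be singular. Our main technical step is a global inequality that overcomes both problems. It turns one transition into an update direction whose mean is positively correlated with the current profile error.

### A. Contributions

**1) The optimal rate from closure alone.** For clipped linear classes with an intercept, we give a polynomial-time algorithm with sample complexity $\widetilde O(\epsilon^{-2})$ in supremum norm (Theorem 6). The only approximation term is the closure error of the Q-class, which enters through its square root.

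**2) General function classes.** For any finite class $\mathcal F$ that contains the backups of its truncated members, $\widetilde O(\epsilon^{-2}\log|\mathcal F|)$ transitions suffice under a coverage condition (Theorem 8). If $\mathcal F$ is closed under truncation, this hypothesis is ordinary robust Bellman completeness.

**3) Dual realizability as a consequence.** From such a class we construct a dual and scale class whose pointwise error is linear in the closure error (Theorem 9).

### B. Related Work

**Tabular robust learning:** Rectangular robust MDPs originate in [2], [3]. Shi et al. [8] study minimax rates with a generative model. From one trajectory, Liang et al. [9] give an asymptotic analysis for Cressie–Read sets, and Jiao and Li [10] obtain the $\epsilon^{-2}$ rate for total variation.

**Robust learning with function approximation:** Panaganti et al. [4] assume completeness and dual realizability for total variation. Dual classes also appear in the regularized setting [5] and the online setting [6]. Other work avoids them by changing the ambiguity set [11] or by fitting a smooth transition density [12]. The closest result is [1]. We know of no earlier guarantee for $\chi^2$ balls whose only representation assumption is closure of the Q-class.

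**Techniques that we borrow:** Truncated value functions appear in the known mean–variance form of the $\chi^2$ dual [2], [8]. Our frozen-target outer loop follows [1], [13], [14]. Learning a family of statistics together is familiar from distributional RL [15]. The use of a correlated direction in place of a gradient follows GLMtron [16], and storage functions come from dissipativity theory [17]. We also use a constraint-removal device [18], the online Newton step [19], and the Prod update [20].

| Work | Uncertainty and data | Q-class | Auxiliary classes | Samples |
|---|---|---|---|---|
| [4] | Total variation, i.i.d. | General | Dual | $\epsilon^{-2}$ |
| [1] | $\chi^2$, one trajectory | Clipped linear | Dual and scale | $\epsilon^{-6}$ |
| Theorem 6 | $\chi^2$, one trajectory | Clipped linear, with intercept | None | $\epsilon^{-2}$ |
| Theorem 8 | $\chi^2$, one trajectory | General, with truncated targets | None | $\epsilon^{-2}$ |

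## II. Problem Formulation and Robust Bellman Operator

Let $(\mathcal S,\mathcal A,P_0,r,\gamma)$ be a finite MDP, and write $i=(s,a)$. The reward $r(i)\in[-1,1]$ is deterministic and is revealed when $i$ is visited. A fixed behavior policy generates one trajectory $I_k=(S_k,A_k)$ with $S_{k+1}\sim P_0(\cdot\mid I_k)$. Fix a radius $\delta>0$ and put
$$B=\frac1{1-\gamma},\qquad c=1+\delta,\qquad \kappa=\frac c\delta .$$
The letter $C$ denotes a universal constant that may change between occurrences.

The uncertainty set $\mathcal P_i$ contains the laws $P\ll P_0(\cdot\mid i)$ with $\chi^2(P\,\|\,P_0(\cdot\mid i))\le\delta$. The adversary chooses separately at each $i$. For a finitely supported random variable $X$, define
$$\sigma(X)=\min\{\mathbb E[LX]:L\ge0,\ \mathbb EL=1,\ \mathbb EL^2\le c\}.$$
We call such an $L$ *feasible*. The functional $\sigma$ is monotone and concave, and it commutes with increasing affine maps. The worst-case expectation over $\mathcal P_i$ is $\sigma_i(V)=\sigma(V(S'))$, where $S'\sim P_0(\cdot\mid i)$.

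With $V_Q(s)=\max_aQ(s,a)$, the robust Bellman operator is
$$(\mathcal TQ)(i)=r(i)+\gamma\sigma_i(V_Q).$$
It preserves the bound $\|Q\|_\infty\le B$ and is a $\gamma$-contraction in supremum norm. Its fixed point $Q^*$ is the optimal robust Q-function [2], [3].

The variational representation used in [1] is
$$\sigma(X)=\sup_{\eta\in\mathbb R,\,u>0}\varphi(X;\eta,u),\qquad
\varphi(X;\eta,u)=\eta-\frac{\sqrt c}2\left(\frac{\mathbb E(\eta-X)_+^2}{u}+u\right).\tag{1}$$
Here $\eta$ is the dual variable and $u$ is the scale. Our algorithms fit neither.

## III. A Truncation Reformulation and Function Approximation

### A. The Truncation Profile

Let $X\in[0,1]$ be finitely supported. For $\tau\in[0,1]$, define
$$p(\tau)=\sigma(\min\{X,\tau\}),\qquad y(\tau)=\tau-p(\tau),\qquad m_l(\tau)=\mathbb E(\tau-X)_+^l\quad(l=1,2).$$
The function $p$ is the *profile* of $X$, and $p(1)=\sigma(X)$.

**Lemma 1 (Profile equations).** The profile is concave, nondecreasing, and 1-Lipschitz, with $p(0)=0$. Moreover,
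$$m_1\le y,\qquad m_2\le\kappa y^2.\tag{2}$$
There are a nonincreasing $\lambda:[0,1]\to[0,1]$ and a Lipschitz function $\eta$ with $\eta(0)=0$ such that
$$p'=\lambda\eta',\qquad 0\le\eta'\le\kappa\quad\text{a.e.},\qquad \delta(\eta-\tau)=\lambda y.\tag{3}$$
Finally, there is $\tau^*\in[0,1]$ such that $p$ is constant on $[\tau^*,1]$ and the slack $\xi=cm_1-(1-\lambda)y$ satisfies
$$0\le\xi(\tau)\le c(\tau-\tau^*)_+.\tag{4}$$

*Proof.* The shape of $p$ follows from the properties of $\sigma$. Also $y=\max_L\mathbb E[L(\tau-X)_+]\ge m_1$.

Let $x_0$ be the smallest point in the support of $X$. On $[0,x_0]$ we have $p=\tau$, and we set $\eta=\tau$ and $\lambda=1$. The function $\sqrt{m_2}$ is convex. Hence its derivative $\varrho=m_1/\sqrt{m_2}$ is continuous and nondecreasing on $(x_0,1]$. Define
$$\tau^*=\sup\big(\{x_0\}\cup\{\tau\in(x_0,1]:c\varrho(\tau)^2\le1\}\big).$$

*Levels in $(x_0,\tau^*]$.* Here $v=\sqrt{m_2-m_1^2}\ge\sqrt\delta\,m_1>0$. The density
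$$L=1+\sqrt\delta\,\frac{(\tau-X)_+-m_1}{v}$$
is therefore feasible, and it is optimal by Cauchy–Schwarz. Thus $y=m_1+\sqrt\delta\,v$, which gives (2). Set
$$\eta=\tau-m_1+\frac v{\sqrt\delta},\qquad \lambda=1-\frac{cm_1}{y}=\frac{\sqrt\delta\,v-\delta m_1}{y}.$$
Then $\xi=0$, $\lambda\in[0,1]$, and $\delta(\eta-\tau)=\lambda y$. The function $\lambda$ is nonincreasing because $v/m_1=\sqrt{\varrho^{-2}-1}$ is.

With $\bar F=\Pr(X>\tau)$, we have $m_1'=1-\bar F$ and $v'=\bar Fm_1/v$ away from atoms. Consequently,
$$p'=\bar F\Big(1-\frac{\sqrt\delta\,m_1}v\Big),\qquad \eta'=\bar F\Big(1+\frac{m_1}{\sqrt\delta\,v}\Big),$$
and (3) follows.

*Levels in $(\tau^*,1]$.* Suppose $\tau^*<1$. At $\tau^*$ we have $m_2=cm_1^2$, so $\eta=\tau^*$ and $y=cm_1$ there.

Some optimal density at level $\tau^*$ vanishes on $\{X>\tau^*\}$. If $\tau^*>x_0$, the density above does so. If $\tau^*=x_0$, use $\mathbf 1\{X=x_0\}/\Pr(X=x_0)$, which is feasible because $\Pr(X=x_0)=\varrho(x_0+)^2\ge1/c$. It follows that $p(1)\le p(\tau^*)$, so $p$ is constant on $[\tau^*,1]$.

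Set $\eta=\tau$ and $\lambda=0$ on $(\tau^*,1]$. Then (3) holds. The slack $\xi=cm_1-y$ starts at zero and has derivative $c\Pr(X<\tau)-1$. This lies in $[0,c]$ because $\Pr(X<\tau)\ge\varrho^2\ge1/c$, which proves (4). Finally, $(\tau-X)_+/m_1$ is feasible, so $y\ge m_2/m_1\ge\sqrt{m_2}$. ∎

### B. Decoding a Candidate Profile

Fix an integer $M\ge1$, and let $h=1/M$ and $\tau_j=jh$. For the functions of Lemma 1, a subscript $j$ denotes evaluation at $\tau_j$. Write $\Delta x_j=x_j-x_{j-1}$. Every sampled profile belongs to the polytope
$$\mathcal K=\{\hat p\in\mathbb R^M:h\ge\Delta\hat p_1\ge\dots\ge\Delta\hat p_M\ge0\},\qquad \hat p_0=0.$$

A point of $\mathcal K$ need not come from a probability law, but we can still solve a discrete version of (3) for it. Put $\hat y_j=\tau_j-\hat p_j$ and $z_0=0$. Let $z_j$ be the larger root of
$$\delta z(z-z_{j-1}+h)=\hat y_j\,\Delta\hat p_j.\tag{5}$$
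Set $\hat\eta_j=\tau_j+z_j$ and $\hat\lambda_j=\delta z_j/\hat y_j$, with $\hat\lambda_j=1$ if $\hat y_j=0$. Also set $\hat A_j=(1-\hat\lambda_j)\hat y_j$.

**Lemma 2 (Decoder).** For $\hat p\in\mathcal K$ and $1\le j\le M$,
$$\Delta\hat p_j=\hat\lambda_j\Delta\hat\eta_j,\qquad \delta(\hat\eta_j-\tau_j)=\hat\lambda_j\hat y_j,\qquad 0\le\hat\lambda_j\le1,\qquad 0\le\Delta\hat\eta_j\le\kappa h.$$

*Proof.* The sequence $\hat y$ is nondecreasing and starts at zero. If $\hat y_j=0$, then $z_0=\dots=z_j=0$ and $\Delta\hat p_j=h$, so all claims hold at $j$.

Otherwise the identities follow from (5). The right side of (5) is nonnegative, so $z_j\ge(z_{j-1}-h)_+$. This gives both lower bounds.

We prove the upper bounds by induction. If $\hat\lambda_j>1$, then $\delta z_j>\hat y_j\ge\delta z_{j-1}$. Hence $\Delta\hat\eta_j>h$ and $\Delta\hat p_j>h$, a contradiction.

Suppose next that $\Delta\hat\eta_j>\kappa h$. For $j\ge2$,
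$$\hat\lambda_j\le\frac{\Delta\hat p_j}{\kappa h}\le\frac{\Delta\hat p_{j-1}}{\kappa h}\le\hat\lambda_{j-1},$$
and $\hat\lambda_1\le1=\hat\lambda_0$. Therefore $\delta\Delta z_j\le\hat\lambda_j\Delta\hat y_j\le h$. This gives $\Delta\hat\eta_j\le h+h/\delta=\kappa h$, again a contradiction. ∎

### C. A Dissipation Inequality

The next lemma compares a true profile with an arbitrary candidate. It does not require them to be close, and it needs no lower bound on a variance or probability.

**Lemma 3 (Dissipation).** Let $p$ be the profile of $X$, let $\hat p\in\mathcal K$, and put $Y_j=\hat p_j-p_j$. For every $J\le M$,
$$\frac12Y_J^2\le\sum_{j=1}^J\Big\{(cm_{1,j}-\hat A_j)\Delta Y_j+\big[(\hat\lambda_j-\lambda_j)Y_j-\xi_j\big]\Delta\hat p_j\Big\}+3c\kappa h^2.\tag{6}$$

*Proof.* Put $Z_j=\eta_j-\hat\eta_j$ and $A_j=(1-\lambda_j)y_j$. We use the storage function
$$W_j=\tfrac12\big(Y_j^2+\delta\lambda_jZ_j^2\big),\qquad W_0=0.$$
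Since $Y_j=y_j-\hat y_j$ and $\delta Z_j=\lambda_jy_j-\hat\lambda_j\hat y_j$,
$$Y_j-\delta Z_j=A_j-\hat A_j,\qquad \delta Z_j=\hat\lambda_jY_j-(\hat\lambda_j-\lambda_j)y_j.\tag{7}$$

Let $\iota_j=\lambda_{j-1}-\lambda_j\ge0$. Integrating (3) gives $\Delta p_j=\lambda_j\Delta\eta_j+\vartheta_j$ with $0\le\vartheta_j\le\kappa h\iota_j$. By Lemma 2,
$$\lambda_j\Delta Z_j=-\Delta Y_j+(\hat\lambda_j-\lambda_j)\Delta\hat\eta_j-\vartheta_j.$$
Convexity of the square and the first identity in (7) now give
$$\begin{aligned}
\Delta W_j&\le Y_j\Delta Y_j+\delta\lambda_jZ_j\Delta Z_j-\tfrac\delta2\iota_jZ_{j-1}^2\\
&=(A_j-\hat A_j)\Delta Y_j+\delta Z_j(\hat\lambda_j-\lambda_j)\Delta\hat\eta_j-\delta\big(Z_j\vartheta_j+\tfrac12\iota_jZ_{j-1}^2\big).
\end{aligned}$$
By the second identity in (7), the middle term equals
$$(\hat\lambda_j-\lambda_j)Y_j\Delta\hat p_j-(\hat\lambda_j-\lambda_j)^2y_j\Delta\hat\eta_j\ \le\ (\hat\lambda_j-\lambda_j)Y_j\Delta\hat p_j.$$
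Since $|\Delta Z_j|\le\kappa h$, the last term is at most
$$\delta\iota_j\big[\kappa h(|Z_{j-1}|+\kappa h)-\tfrac12Z_{j-1}^2\big]\le\tfrac32c\kappa h^2\iota_j.$$

Sum over $j\le J$, using $\sum_j\iota_j\le1$ and $W_J\ge Y_J^2/2$. Finally, write
$$A_j\Delta Y_j=cm_{1,j}\Delta Y_j-\xi_j\Delta\hat p_j+\xi_j\Delta p_j.$$
The product $\xi_j\Delta p_j$ vanishes unless $\tau_{j-1}<\tau^*<\tau_j$. At that one index it is at most $ch^2$, by (4). ∎

We now express (6) in terms of one sample. Define
$$\nu_j=\tfrac h2+\tfrac12\mathbf 1\{j=M\},\qquad \omega_j=\sum_{l=j}^M\nu_l,\qquad \omega_{M+1}=0.$$
The weights $\nu_j$ sum to one. On $\mathbb R^M$, the symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\|\cdot\|_1$ denote the $\nu$-weighted inner product, 2-norm, and 1-norm.

Let $q\in\prod_j[0,\tau_j]$ be any prediction of the profile. Choose $\hat p\in\mathcal K$ minimizing $\|q-\hat p\|_1$. Linear programming duality supplies $n\in[-1,1]^M$ with
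$$\langle n,q-\tilde p\rangle\ge\|q-\hat p\|_1\qquad\text{for all }\tilde p\in\mathcal K.\tag{8}$$
Ties are resolved by a fixed rule. Decode $\hat p$ by (5), and define
$$\begin{gathered}
\rho_j(x)=c(\tau_j-x)_+-\hat A_j,\qquad b_j=\frac{\omega_j\Delta\hat p_j}{\nu_j},\\
g_j(x)=\frac{\omega_j\rho_j(x)-\omega_{j+1}\rho_{j+1}(x)}{\nu_j}-(1-\hat\lambda_j)b_j+8c\,n_j,
\end{gathered}\tag{9}$$
where $\rho_{M+1}=0$. These quantities depend only on $q$ and $\delta$.

For $y,y'\ge0$, let $\psi(y,y')=(y-y')/\max\{y,y'\}$, with $\psi(0,0)=0$. The *gain* of an alternative prediction $z\in[0,\tau_j]$ on the sample $x$ is
$$\Gamma_j(z;x)=g_j(x)(q_j-z)+cb_j(\tau_j-x)_+\,\psi(\tau_j-z,\tau_j-q_j).\tag{10}$$

**Proposition 4 (One-transition inequality).** We have $0\le b_j\le2$ and $|g_j(x)|\le15c$ for $x\in[0,1]$. For every finitely supported $X\in[0,1]$ with profile $p$,
$$\frac12\|q-p\|^2\le\sum_{j=1}^M\nu_j\,\mathbb E\,\Gamma_j(p_j;X)+3c\kappa h^2.\tag{11}$$

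*Proof.* The bound on $b_j$ follows from $\nu_j\ge h/2$. Lemma 2 gives $|\rho_j|\le c$ and
$$\Delta\hat A_j=ch-\Delta\hat p_j-\delta\Delta\hat\eta_j\in[-h,ch].$$
Hence $|\Delta\rho_j|\le2ch$ for $j\le M$.

Let $g_j^0$ denote the first term of $g_j$ in (9). It equals $\rho_j-\omega_{j+1}\Delta\rho_{j+1}/\nu_j$ for $j<M$, and it equals $\rho_M$ for $j=M$. Thus $|g_j^0|\le5c$ and $|g_j|\le15c$.

Average (6) over $J$ with weights $\nu_J$ and sum by parts. This gives
$$\frac12\|Y\|^2\le\sum_j\nu_j\Big\{\big[\mathbb Eg_j^0(X)+(\hat\lambda_j-\lambda_j)b_j\big]Y_j-b_j\xi_j\Big\}+3c\kappa h^2.$$
Replace $Y=\hat p-p$ by $\tilde Y=q-p$. The left side changes by at most $\|q-\hat p\|_1$, and the right side by at most $7c\|q-\hat p\|_1$. By (8), the total change is at most $8c\langle n,\tilde Y\rangle$. Therefore
$$\frac12\|\tilde Y\|^2\le\sum_j\nu_j\Big\{\mathbb Eg_j(X)\,\tilde Y_j+b_j\big[(1-\lambda_j)\tilde Y_j-\xi_j\big]\Big\}+3c\kappa h^2.$$

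Put $\psi_j=\psi(y_j,\tau_j-q_j)$. Then $y_j\psi_j\ge\tilde Y_j$ and $\psi_j\ge-1$. The square bracket is thus at most $[(1-\lambda_j)y_j+\xi_j]\psi_j=cm_{1,j}\psi_j$, which proves (11). ∎

The right side of (11) separates across levels. We can therefore run one online learner for each level, coupled to the others only through $g$ and $b$.

### D. Data Assumptions and Approximation Errors

**Assumption 1 (Mixing).** The chain $I_k$ is irreducible and aperiodic, with kernel $P_b$ and stationary law $d$. The integer $t_{\rm mix}\ge1$ satisfies
$$\sup_i\|P_b^l(i,\cdot)-d\|_{\rm TV}\le2^{-\lfloor l/t_{\rm mix}\rfloor}\qquad(l\ge0).$$

Write $D=\operatorname{diag}(d)$ and $\|f\|_D^2=f^\top Df$. Let $\Phi$ have rows $\phi(i)^\top$, where $\phi(i)\in\mathbb R^{d_\theta}$.

**Assumption 2 (Features).** We have $\|\phi(i)\|_2\le1$ and $\Phi^\top D\Phi\succeq\mu I$ for some $\mu>0$. The constant function belongs to the range of $\Phi$.

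Apart from the intercept, these are the mixing and Q-feature assumptions of [1]. Let $\operatorname{Clip}$ denote clipping to $[-B,B]$, and define
$$\mathcal Q=\{\operatorname{Clip}(\Phi\theta):\theta\in\mathbb R^{d_\theta}\},\qquad 
\mathcal E_Q=\sup_{Q\in\mathcal Q}\min_\theta\|\Phi\theta-\mathcal TQ\|_\infty\le B.$$

For $\|Q\|_\infty\le B$, write $Q^{[\tau]}=\min\{Q,2B\tau-B\}$. Let $p(i;\cdot)$ be the profile of $X=(V_Q(S')+B)/(2B)$ under $P_0(\cdot\mid i)$. Then
$$p(i;\tau)=o(i)+\frac{(\mathcal TQ^{[\tau]})(i)}{2\gamma B},\qquad o(i)=\frac12-\frac{r(i)}{2\gamma B}.\tag{12}$$

**Lemma 5 (Clipping supplies every truncation).** Under Assumption 2, for every $Q\in\mathcal Q$ and $\tau\in(0,1]$, there is $\theta^\circ$ with
$$0\le\mathcal TQ^{[\tau]}-\Phi\theta^\circ\le2\mathcal E_Q,\qquad \|\theta^\circ\|_2^2\le9B^2/\mu.$$

*Proof.* Write $Q=\operatorname{Clip}(\Phi\theta)$ and let $Q'=\operatorname{Clip}((\Phi\theta+B)/\tau-B)$. Both $Q'$ and the constant $-B$ belong to $\mathcal Q$. Since $Q^{[\tau]}=\tau Q'-(1-\tau)B$,
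$$\mathcal TQ^{[\tau]}=\tau\,\mathcal TQ'+(1-\tau)\,\mathcal T(-B).$$
This function is within $\mathcal E_Q$ of the range of $\Phi$. Subtract the constant $\mathcal E_Q$ from a best approximant to obtain $\Phi\theta^\circ$. Then $\sqrt\mu\,\|\theta^\circ\|_2\le\|\Phi\theta^\circ\|_\infty\le3B$. ∎

For a general finite class $\mathcal F$ of functions with values in $[-B,B]$, the corresponding error is
$$\mathcal E_{\mathcal F}=\max_{f\in\mathcal F}\ \sup_{\tau\in(0,1]}\ \min_{f'\in\mathcal F}\|f'-\mathcal Tf^{[\tau]}\|_\infty\le2B.$$

## IV. One-Stage Target-Network Algorithms

Both algorithms use $T$ consecutive blocks of $N$ transitions and $M=\lceil\sqrt N\rceil$ levels. Within a block, they learn the profile of the frozen target. The top level then supplies the next target. Neither algorithm takes $\mu$, $t_{\rm mix}$, or an approximation error as input.

**Algorithm 1 (Linear class).** Set $\widehat Q_0=0$. In block $t=0,\dots,T-1$, initialize $\Lambda=48I$ and $w_1=\dots=w_M=0$. For each transition $(i,s')$ of the block, put $\phi=\phi(i)$ and do the following.

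1. Update $\Lambda\leftarrow\Lambda+\phi\phi^\top$. Set $\beta=\phi^\top\Lambda^{-1}\phi$ and $\ell=20c\sqrt{\kappa\beta}$.
2. Let $q_j$ be $o(i)+\phi^\top w_j$ clipped to $[0,\tau_j]$, and put $R_j=o(i)+\phi^\top w_j-q_j$.
3. Compute $g$ and $b$ from $q$ by (9). With $x=(V_{\widehat Q_t}(s')+B)/(2B)$, set
$$G_j=g_j(x)+\frac{cb_j(\tau_j-x)_+}{\max\{\tau_j-q_j,\ell\}},\qquad \tilde G_j=G_j\mathbf 1\{G_jR_j\ge0\}+R_j.$$
4. Update $w_j\leftarrow w_j-4\tilde G_j\Lambda^{-1}\phi$ for every $j$.

At the end of the block, set $\widehat\theta_{t+1}=2\gamma Bw_M$ and $\widehat Q_{t+1}=\operatorname{Clip}(\Phi\widehat\theta_{t+1})$.

The intercept ensures $\phi\ne0$, so $\ell>0$. This floor shrinks as data accumulate and leaves no permanent bias.

**Algorithm 2 (Finite class).** Choose any $f_0\in\mathcal F$. An *expert* is a pair $e=(f,l)\in\mathcal F\times\{0,\dots,N\}$. Its prediction $q_j^e(i)$ is
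$$o(i)+\frac{f(i)}{2\gamma B}-\frac lN\quad\text{clipped to }[0,\tau_j].$$
In block $t$, initialize a uniform distribution $\pi_j$ over experts for each level. For the $k$th transition $(i,s')$ of the block, do the following.

1. Set $q_j=\sum_e\pi_j(e)q_j^e(i)$. Record the label $\tilde Q_k=r(i)+\gamma B(2q_M-1)$.
2. With $x=(V_{f_t}(s')+B)/(2B)$ and $\alpha=1/(4000c^2\kappa)$, multiply $\pi_j(e)$ by $1+\alpha\Gamma_j(q_j^e(i);x)$. Renormalize each $\pi_j$.

At the end of the block, let $f_{t+1}\in\mathcal F$ be a least-squares fit to the recorded labels.

## V. Main Results

**Theorem 6 (Linear function approximation).** Under Assumptions 1 and 2, for all $\gamma\in(0,1)$, $\delta>0$, and $N,T\ge1$, Algorithm 1 satisfies
$$\mathbb E\|\widehat Q_T-Q^*\|_\infty\le2B\gamma^T+\frac C{1-\gamma}\left[B\sqrt{\frac{c^3\kappa^2d_\theta\log(1+N)+\mu^{-1}}{\mu N}}+\frac{Bt_{\rm mix}}{\mu^2N}+\sqrt{\frac{cB\mathcal E_Q}\mu}\right].$$

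The three terms in brackets account for sampling noise, mixing, and imperfect closure.

**Corollary 7 (Sample complexity).** Let $\epsilon\in(0,1)$, and suppose $\mathcal E_Q\le\mu(1-\gamma)^3\epsilon^2/(Cc)$ for a sufficiently large universal $C$. Then Algorithm 1 achieves $\mathbb E\|\widehat Q_T-Q^*\|_\infty\le\epsilon$ with
$$TN=\widetilde O\left(\frac{c^3\kappa^2}{\mu^2(1-\gamma)^5\epsilon^2}+\frac{t_{\rm mix}}{\mu^2(1-\gamma)^3\epsilon}\right).$$

*Proof.* Taking traces in Assumption 2 gives $d_\theta\le1/\mu$. Set $T=\lceil B\log(8B/\epsilon)\rceil$, and make each of the four terms in Theorem 6 at most $\epsilon/4$. ∎

**Remark 1 (The exponent is optimal).** Take states $\{0,1\}$, one action, $r(s)=s$, and one-hot features, so that $\mathcal E_Q=0$. Let each successor equal $1$ with probability $\pi\in(\max\{1,\delta\}/c,1)$, independently of the past. Then
$$Q^*(s)=s+\frac\gamma{1-\gamma}\Big(\pi-\sqrt{\delta\pi(1-\pi)}\Big).$$
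The derivative in $\pi$ is at least $\gamma/(1-\gamma)$. Estimating $Q^*$ thus requires estimating a Bernoulli mean, which takes $\Omega(\epsilon^{-2})$ samples.

For general classes we measure error under a distribution $d_0$ on state–action pairs. Let $C_{\rm cov}$ be the supremum of $\sum_id'(i)^2/d(i)$ over all laws $d'$ reachable from $d_0$. Here reachability allows zero or more steps, time-varying policies, and time-varying kernels from the uncertainty set. Put
$$H_N=\log\big((N+1)|\mathcal F|\big),\qquad L_N=t_{\rm mix}\lceil\log_2(N+1)\rceil.$$

**Theorem 8 (General function approximation).** Under Assumption 1, Algorithm 2 satisfies
$$\mathbb E\sum_id_0(i)\,|f_T(i)-Q^*(i)|\le2B\gamma^T+\frac{C\sqrt{C_{\rm cov}}}{1-\gamma}\left[B\sqrt{\frac{(c^2\kappa+L_N)H_N}N}+\sqrt{cB\mathcal E_{\mathcal F}}\right].$$

For an infinite class, such as a bounded family of neural networks, apply the theorem to a $B/N$-net in supremum norm. This increases $\mathcal E_{\mathcal F}$ by at most $B/N$.

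**Theorem 9 (Closure implies dual realizability).** Fix $\mathcal F$, $r$, $\gamma$, $\delta$, a number $\bar{\mathcal E}\ge0$, and an integer $M\ge1$. There is a class $\mathcal G$ of at most $|\mathcal F|^M$ maps $i\mapsto(\eta(i),u(i))\in\mathbb R\times(0,\infty)$ with the following property. For every $P_0$ with $\mathcal E_{\mathcal F}\le\bar{\mathcal E}$ and every $f\in\mathcal F$, some member of $\mathcal G$ satisfies
$$0\le\sigma_i(V_f)-\varphi\big(V_f(S');\eta(i),u(i)\big)\le20\kappa\Big(\frac{\bar{\mathcal E}}\gamma+\frac BM\Big)$$
at every $i$, where $S'\sim P_0(\cdot\mid i)$.

### A. Interpreting the Approximation Requirement

The closure error in [1] is $\mathcal E'_Q=\sup_{Q\in\mathcal Q}\|\operatorname{Clip}(\Pi\mathcal TQ)-\mathcal TQ\|_\infty$, where $\Pi$ is the $D$-orthogonal projection onto the range of $\Phi$. If $\mathcal E'_Q<1-\|r\|_\infty$, the outer clip is inactive, and so $\mathcal E_Q\le\mathcal E'_Q$.

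In all cases, $\mathcal E'_Q=0$ implies $\mathcal E_Q=0$. Indeed, $f=\operatorname{Clip}(\Pi f)$ gives $\|\Pi f\|_D\ge\|f\|_D$, which forces $\Pi f=f$. Thus, given an intercept, the first of the three exact realizability conditions in [1] suffices.

Exact closure does not make the dual optimizer linear. Consider an MDP with two hub states $s_+$ and $s_-$, at which actions have no effect and each of which has its own indicator feature. Every other pair $i$ moves to $s_+$ with probability $\pi_i\in(\max\{1,\delta\}/c,1)$ and otherwise to $s_-$. Put $\varsigma_i=\pi_i-\sqrt{\delta\pi_i(1-\pi_i)}$. Away from the hubs,
$$\sigma_i(V)=\min\{V(s_+),V(s_-)\}+\big(V(s_+)-V(s_-)\big)_+\,\varsigma_i.$$
Hence $\mathcal E_Q=0$ whenever $r$, $\varsigma$, and the constant function are linear in the features.

For $V=\mathbf 1_{s_+}$, however, the dual optimizer is $\pi_i+\sqrt{\pi_i(1-\pi_i)/\delta}$. This is a nonpolynomial function of the unknown linear form $\varsigma_i$. Theorem 6 requires no features for it.

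## VI. Finite-Time Analysis

Within a block, we condition on the history at its start, so the frozen target is fixed. We index the transitions of the block by $k=0,\dots,N-1$. The symbol $\mathbb E_k$ denotes expectation given the history through $I_k$, before its successor is drawn. Proposition 4 applies under $\mathbb E_k$ with $p_j=p(I_k;\tau_j)$.

### A. Linear Classes: The Within-Block Error

**Proposition 10 (Self-normalized error).** Let $\theta_j^\circ$ be given by Lemma 5 for $\widehat Q_t$ and $\tau_j$. Let $\Lambda_N$ be the final matrix of the block, and write $\|w\|_\Lambda^2=w^\top\Lambda w$. Then
$$\mathbb E\|\widehat\theta_{t+1}-\theta_M^\circ\|_{\Lambda_N}^2\le C\Big[B^2c^3\kappa^2d_\theta\log(1+N)+\frac{B^2}\mu+NcB\mathcal E_Q\Big].$$

*Proof.* Put $w_j^\circ=\theta_j^\circ/(2\gamma B)$ and $\varepsilon=\mathcal E_Q/(\gamma B)$. We use the potential
$$\Psi=\sum_j\nu_j\|w_j-w_j^\circ\|_\Lambda^2,\qquad \Psi_0\le\frac{108}{\gamma^2\mu}.$$
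Fix step $k$, and write $\tilde Y=q-p$ and $e_j=\phi^\top(w_j-w_j^\circ)$. By (12) and Lemma 5, $e=R+\tilde Y+\zeta$ with $0\le\zeta_j\le\varepsilon$. Expanding the update gives
$$\Psi_{k+1}-\Psi_k=\|e\|^2-8\langle\tilde G,e\rangle+16\beta\|\tilde G\|^2.\tag{13}$$
The first term satisfies
$$\|e\|^2\le3\big(\|R\|^2+\|\tilde Y\|^2+\varepsilon^2\big).\tag{14}$$

*The correlation term.* Since $p_j\in[0,\tau_j]$, we have $R_j\tilde Y_j\ge0$. Considering the two signs of $G_jR_j$ shows that
$$G_j\mathbf 1\{G_jR_j\ge0\}(R_j+\tilde Y_j)\ge G_j\tilde Y_j.$$
Also $G_j\ge-15c$ and $R_je_j\ge(R_j^2-\varepsilon^2)/2$. Hence
$$\langle\tilde G,e\rangle\ge\langle G,\tilde Y\rangle+\tfrac12\|R\|^2-15c\varepsilon-\tfrac12\varepsilon^2.$$

Next we claim that
$$\frac{\tilde Y_j}{\max\{\tau_j-q_j,\ell\}}\ge\psi(y_j,\tau_j-q_j)-\mathbf 1\{y_j<\ell\}.$$
If $\tilde Y_j\le0$, the denominator on the left is at least the one in $\psi$. If $\tilde Y_j>0$ and $y_j\ge\ell$, it is at most the one in $\psi$. In the remaining case the left side is positive and the right side is not.

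Since $\nu_jb_j\le h$, replacing $\psi$ in (11) by this fraction costs at most $ch\sum_jm_{1,j}\mathbf 1\{y_j<\ell\}$. Let $J$ be the last index with $y_J<\ell$, if one exists. The function $m_1$ is nondecreasing and $m_2'=2m_1$, so (2) gives
$$h\sum_{j\le J}m_{1,j}\le\tfrac12m_{2,J}+hm_{1,J}\le\tfrac12\kappa\ell^2+h\ell\le\kappa(\ell^2+h^2).$$
Proposition 4 therefore yields
$$\mathbb E_k\langle\tilde G,e\rangle\ge\tfrac12\big(\|\tilde Y\|^2+\|R\|^2\big)-c\kappa(\ell^2+4h^2)-15c\varepsilon-\tfrac12\varepsilon^2.\tag{15}$$

*The second-moment term.* By (2) and $y_j=(\tau_j-q_j)+\tilde Y_j$,
$$\frac{m_{2,j}}{\max\{\tau_j-q_j,\ell\}^2}\le2\kappa\Big(1+\frac{\tilde Y_j^2}{\ell^2}\Big).$$
It follows that
$$\mathbb E_k\|\tilde G\|^2\le3\|R\|^2+700c^2\kappa+24c^2\kappa\,\|\tilde Y\|^2/\ell^2.$$
Because $\beta\le1/48$ and $\ell^2=400c^2\kappa\beta$,
$$16\beta\,\mathbb E_k\|\tilde G\|^2\le\|R\|^2+\|\tilde Y\|^2+Cc^2\kappa\beta.\tag{16}$$

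*Summation.* Substitute (14)–(16) into (13). The coefficients of $\|R\|^2$ and $\|\tilde Y\|^2$ are both $3-4+1=0$. Thus
$$\mathbb E_k\Psi_{k+1}-\Psi_k\le C\big(c^3\kappa^2\beta_k+c\kappa h^2+c\varepsilon+\varepsilon^2\big).$$
The matrix determinant lemma gives $\beta_k=1-\det\Lambda_k/\det\Lambda_{k+1}$. Hence
$$\sum_k\beta_k\le\log\frac{\det\Lambda_N}{\det\Lambda_0}\le d_\theta\log(1+N).$$
Sum over $k$ and multiply by $(2\gamma B)^2$. The result follows from $Nh^2\le1$, $\nu_M\ge1/2$, and $\mathcal E_Q\le B$. ∎

### B. Across-Block Contraction and Proof of Theorem 6

Let $\Xi_k=\phi(I_k)\phi(I_k)^\top-\Phi^\top D\Phi$. Then $\|\Xi_k\|_F\le2$, and Assumption 1 gives $\|\mathbb E_k\Xi_{k+l}\|_F\le2\cdot2^{-\lfloor l/t_{\rm mix}\rfloor}$. Expanding the square yields $\mathbb E\|\sum_k\Xi_k\|_F^2\le16Nt_{\rm mix}$. By Markov's inequality, the event $\Lambda_N\succeq(N\mu/2)I$ fails with probability at most $64t_{\rm mix}/(\mu^2N)$.

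Clipping cannot increase the distance to $\mathcal T\widehat Q_t$, so on this event
$$\|\widehat Q_{t+1}-\mathcal T\widehat Q_t\|_\infty\le\sqrt{\frac2{N\mu}}\,\|\widehat\theta_{t+1}-\theta_M^\circ\|_{\Lambda_N}+2\mathcal E_Q.$$
Off the event, the left side is at most $2B$. By Proposition 10 and Jensen's inequality, its expectation is at most $C$ times the bracket in Theorem 6. Finally,
$$\|\widehat Q_{t+1}-Q^*\|_\infty\le\|\widehat Q_{t+1}-\mathcal T\widehat Q_t\|_\infty+\gamma\|\widehat Q_t-Q^*\|_\infty.$$
Take expectations and iterate. ∎

### C. General Classes: Proof of Theorem 8

*Prediction error.* Put $\varepsilon=\mathcal E_{\mathcal F}/(\gamma B)$, and let $q^{(k)}$ and $p^{(k)}$ be the predicted and true profiles at step $k$. We first show that
$$\sum_k\mathbb E\|q^{(k)}-p^{(k)}\|^2\le C\big(c^2\kappa H_N+Nc\varepsilon\big).\tag{17}$$
This is trivial if $\varepsilon\ge1$, so assume $\varepsilon<1$ and set $\varepsilon'=\varepsilon+1/N$.

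At level $j$, choose the expert that consists of a best approximant to $\mathcal Tf_t^{[\tau_j]}$ and the shift $l=\lceil N\varepsilon/2\rceil$. By (12), its prediction $q_j^\circ$ lies in $[p_j-\varepsilon',p_j]$ at every pair. Write $\Gamma_{j,k}^\circ$ for its gain at step $k$.

The $\pi_j$-average of all gains is nonpositive. The first term of (10) averages to zero. For the second, use $\psi(y,y')\le(y-y')/y'$ when $y'=\tau_j-q_j>0$. When $y'=0$, every expert predicts $\tau_j$ and the term vanishes. Thus every normalizing constant in Algorithm 2 is at most one.

Since the final weight of the chosen expert is at most one, $\sum_k\log(1+\alpha\Gamma_{j,k}^\circ)\le H_N$. All gains are bounded by $17c$ in absolute value, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Therefore
$$\sum_k\big[\Gamma_{j,k}^\circ-\alpha(\Gamma_{j,k}^\circ)^2\big]\le H_N/\alpha.\tag{18}$$

The function $\psi$ is nondecreasing in its first argument, so $\Gamma_{j,k}^\circ\ge\Gamma_j(p_j;X)-15c\varepsilon'$. Moreover, (2) and $y_j\le\tau_j-q_j^\circ$ give
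$$m_{2,j}\,\psi(\tau_j-q_j^\circ,\tau_j-q_j)^2\le\kappa(q_j-q_j^\circ)^2.$$
Consequently,
$$\alpha\,\mathbb E_k(\Gamma_{j,k}^\circ)^2\le458\alpha c^2\kappa(q_j-q_j^\circ)^2\le\tfrac14(q_j-p_j)^2+\tfrac14\varepsilon'.$$
Average (18) over levels with weights $\nu_j$, take expectations, and apply Proposition 4. We obtain
$$\tfrac14\sum_k\mathbb E\|q^{(k)}-p^{(k)}\|^2\le H_N/\alpha+N(16c\varepsilon'+3c\kappa h^2),$$
which proves (17).

*The least-squares fit.* Let $|\cdot|_N$ be the Euclidean norm over the $N$ observed pairs. Comparing $f_{t+1}$ with a best approximant to $\mathcal Tf_t$ gives
$$|f_{t+1}-\mathcal Tf_t|_N\le2|\tilde Q-\mathcal Tf_t|_N+\sqrt N\,\mathcal E_{\mathcal F}.$$
By (12), (17), and $\nu_M\ge1/2$,
$$\mathbb E|f_{t+1}-\mathcal Tf_t|_N^2\le C\big(B^2c^2\kappa H_N+NcB\mathcal E_{\mathcal F}\big).\tag{19}$$

*Transfer to the stationary law.* For $f\in\mathcal F$, let $\Upsilon_f=(f-\mathcal Tf_t)^2/(4B^2)\in[0,1]$. Assumption 1 and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give, for $k\ge L_N$,
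$$\mathbb E_{k-L_N}\exp\Big\{\tfrac12\big(d^\top\Upsilon_f-1/N\big)-\Upsilon_f(I_k)\Big\}\le1.$$
Split the indices $L_N\le k<N$ into residue classes modulo $L_N$. Within one class, the sum of these exponents has exponential moment at most one. Its maximum over $f$ therefore has expectation at most $\log|\mathcal F|$. Adding the classes and the omitted initial indices gives
$$\frac N2\,\mathbb E\,d^\top\Upsilon_{f_{t+1}}\le\mathbb E\sum_k\Upsilon_{f_{t+1}}(I_k)+L_N(1+\log|\mathcal F|).$$
Together with (19), this yields
$$\mathbb E\|f_{t+1}-\mathcal Tf_t\|_D^2\le C\Big[\frac{B^2(c^2\kappa+L_N)H_N}N+cB\mathcal E_{\mathcal F}\Big].\tag{20}$$

*Propagation.* At every pair,
$$|\mathcal Tf_t-Q^*|(i)\le\gamma\max_{P\in\mathcal P_i}\sum_{s'}P(s')\max_a|f_t-Q^*|(s',a).$$
For each realization of the data, the maximizers define a policy and an admissible kernel. Unroll this inequality and apply Cauchy–Schwarz under each reachable law. This gives
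$$\sum_id_0(i)|f_T-Q^*|(i)\le2B\gamma^T+\sqrt{C_{\rm cov}}\sum_{t<T}\gamma^{T-1-t}\|f_{t+1}-\mathcal Tf_t\|_D.$$
Take expectations and use (20). ∎

### D. From Profiles to Dual Variables: Proof of Theorem 9

**Lemma 11 (Close profiles share a dual solution).** Let $\tilde X\in[0,1]$ be finitely supported with profile $\tilde p$, and let $\varepsilon>0$. There is a pair $(\eta_0,u_0)$ with $u_0>0$, depending only on $\delta$, $\varepsilon$, and the law of $\tilde X$, such that
$$\varphi(X;\eta_0,u_0)\ge\sigma(X)-10\kappa\varepsilon$$
for every finitely supported $X\in[0,1]$ whose profile satisfies $\sup_\tau|p-\tilde p|\le\varepsilon$.

*Proof.* Tildes denote the quantities of Lemma 1 for $\tilde X$. Put $z=\eta-\tau$ and $\tilde z=\tilde\eta-\tau$. Let $\tau_\circ$ be the smallest level with $\tilde p(\tau_\circ)\ge\tilde p(1)-3\varepsilon$. Define
$$U=\tilde y(\tau_\circ)+\tilde z(\tau_\circ)+\varepsilon,\qquad \eta_0=\tilde\eta(\tau_\circ),\qquad u_0=U/\sqrt c.$$

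If $\tau_\circ>0$, neither profile has reached its final value at $\tau_\circ$. In all cases, then, $\tau_\circ\le\min\{\tau^*,\tilde\tau^*\}$. On $[0,\tau_\circ]$, the formulas in the proof of Lemma 1 give, for both laws,
$$cm_1=y-\delta z,\qquad cm_2=y^2+\delta z^2.\tag{21}$$

Let $F=c(m_2-\tilde m_2)/2$, so that $F'=c(m_1-\tilde m_1)$. Write $\bar y=(y+\tilde y)/2$ and $\bar z=(z+\tilde z)/2$. By (21),
$$F+\bar zF'=(\bar y+\bar z)(y-\tilde y).$$
For each law, $0\le z\le y/\delta$ and $y\le U$ on this interval. The right side is therefore at most $\kappa U\varepsilon$ in absolute value.

The function $F$ is continuously differentiable and $F(0)=0$. At a maximizer of $|F|$ on $[0,\tau_\circ]$ we thus have $FF'\ge0$. It follows that $|F|\le\kappa U\varepsilon$ throughout, and then $|\tilde zF'|\le2|\bar zF'|\le4\kappa U\varepsilon$.

Now evaluate at $\tau_\circ$. From $(\eta_0-X)_+\le\tilde z+(\tau_\circ-X)_+$ and (21),
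$$c\,\mathbb E(\eta_0-X)_+^2\le(\tilde y+\tilde z)^2+2(F+\tilde zF')\le U^2+10\kappa U\varepsilon.$$
Substitution into (1) gives
$$\varphi(X;\eta_0,u_0)\ge\eta_0-U-5\kappa\varepsilon=\tilde p(\tau_\circ)-\varepsilon-5\kappa\varepsilon\ge p(1)-10\kappa\varepsilon.\qquad∎$$

*Proof of Theorem 9.* Set $\varepsilon=\bar{\mathcal E}/(\gamma B)+1/M$. Given $(f^1,\dots,f^M)\in\mathcal F^M$ and a pair $i$, fix a finitely supported law on $[0,1]$ whose profile satisfies
$$\Big|\tilde p(\tau_j)-o(i)-\frac{f^j(i)}{2\gamma B}\Big|\le\frac{\bar{\mathcal E}}{2\gamma B}\qquad(1\le j\le M).$$
If no such law exists, use the point mass at zero. Apply Lemma 11 and set $(\eta(i),u(i))=(2B\eta_0-B,\,2Bu_0)$. These maps form $\mathcal G$, which does not depend on $P_0$.

Given $P_0$ and $f$, let $f^j$ be a best approximant to $\mathcal Tf^{[\tau_j]}$. By (12), the true law satisfies the displayed constraints, so the selected law does too. Their profiles differ by at most $\bar{\mathcal E}/(\gamma B)$ on the grid. The difference is 1-Lipschitz, so it is at most $\varepsilon$ everywhere. Lemma 11 and rescaling by $2B$ give the upper bound. The lower bound follows from (1). ∎

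## VII. Implementation and Representation Tradeoffs

Algorithm 1 stores $M$ weight vectors and one $d_\theta\times d_\theta$ matrix. Each transition needs $O(d_\theta^2+d_\theta M+d_\theta|\mathcal A|)$ arithmetic operations and square roots. It also needs one linear program with $O(M)$ variables and constraints. None of these costs depends on $|\mathcal S|$.

For fixed problem parameters, $M=\widetilde O(1/\epsilon)$. The method thus exchanges the separately designed dual and scale features of [1] for several output heads on the existing Q-features. Algorithm 2 enumerates $\mathcal F$, so Theorem 8 is a statistical guarantee only.

## VIII. Limitations

The closure error enters Theorems 6 and 8 through its square root, whereas it enters the bound of [1] linearly. That bound can be smaller when closure is inexact and accurate auxiliary classes are available. Theorem 9 has linear dependence but uses a larger class. We have not obtained linear dependence together with the $\epsilon^{-2}$ rate.

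Exact closure remains a strong condition, and for general classes we require it for truncated targets. Optimality is claimed only for the exponent of $\epsilon$. The constants deteriorate as $\delta\to0$, and the dissipation argument is specific to $\chi^2$ uncertainty. We report no experiments.

## IX. Conclusion

For clipped linear Q-functions with an intercept, closure under the $\chi^2$-robust Bellman operator is the only representation assumption needed to learn from one trajectory. It yields a polynomial-time algorithm with $\widetilde O(\epsilon^{-2})$ sample complexity for every discount factor. The backups of truncated value functions encode the dual solution, and a dissipation inequality makes those backups learnable from individual transitions. The same inequality gives the corresponding statistical guarantee for general function classes.
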